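\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\ts}{\theta^*}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PB}{\texttt{PriorBoost}}
\newcommand{\PBP}{\texttt{PBPrefix}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\kl}{kl}

\begin{document}
\title{The Critical Bag Size of PriorBoost in Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
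\maketitle

\begin{abstract}
\PB{} learns from aggregate responses by repeatedly sorting fresh samples by their predicted response, cutting them into bags of size $k$, and refitting the model to the bag means. We ask whether it recovers a correctly specified generalized linear model (GLM) when data is unlimited. The answer is governed by a \emph{critical bag size} $k^*$, for which we give a formula. If $k<k^*$, the true model is the only fixed point, and the variant that keeps all past rounds converges to it. If $k>k^*$, there is a two-dimensional instance on which both algorithms, started as usual, stay at a wrong model for exponentially many rounds. Linear regression is the only GLM with $k^*=\infty$. Unrestricted logistic and Poisson regression have $k^*=1$, so bags of size two can already fail. When the variances in the family differ by a factor of at most $\kappa$, \PB{} converges geometrically if $(\sqrt k-1)(\sqrt\kappa-1)<2$, and the constant $2$ is optimal. Rotation-invariant features hide these failures, but changing their density by a factor $1+O(k^{-1/2})$ can hold logistic regression at any acute angle from the truth.
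\end{abstract}

\section{Introduction}

In learning from aggregate responses, the training samples are divided into disjoint \emph{bags}. The learner observes every feature vector, but only one mean response per bag. Larger bags conceal individual responses better, so one would like methods whose accuracy survives an increase in the bag size.

The simplest way to train on such data is to give each sample the mean response of its bag and minimize the usual loss. This \emph{event-level loss} is biased when the bags are random. \citet{priorboost} showed that, in linear regression, the bias vanishes when each bag holds samples with nearly equal expected responses, and they derived the same bagging rule for GLMs. Expected responses are unknown, so their \PB{} algorithm alternates between forming bags with the current model and fitting a new model to those bags. In their linear and logistic experiments, it reaches the accuracy of individual responses at every bag size tested.

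Their theorems concern a single round whose bags are already accurate. They leave open whether the iteration ever produces such bags. A wrong model decides which responses are averaged together, and it might average away the evidence against itself. We determine when this can happen.

\subsection{Problem statement}

Responses follow a canonical GLM. Given $x\in\R^d$, the log-density of $y$ is $(y\eta^*-b(\eta^*))/\phi$ plus a term free of $\eta^*$, where $\eta^*=x^\sT\ts$ and $\phi>0$ is fixed. We assume that $b$ is finite on $\R$ and that $y$ is not deterministic, so $b$ is analytic and $b''>0$. Write $\mu=b'$ and $f^*=\mu(\eta^*)=\E[y\mid x]$. An \emph{instance} consists of $\ts$ and a feature distribution $P$ with bounded support and invertible $\Sigma=\E[xx^\sT]$. It \emph{lies in} an interval $I$ if $\eta^*\in I$ almost surely. Intervals have positive length and may be unbounded.

Fix a bag size $k\ge2$ and put $\gamma=1-1/k$. Round $t$ draws $N=mk$ fresh samples and sorts them by the \emph{score} $x^\sT\hth_{t-1}$, breaking ties at random. It cuts the sorted list into bags $B_1,\dots,B_m$ of size $k$, which solves the clustering problem of \citet{priorboost} with $N/k$ bags. Given the bag means $\overline y_\ell$, the event-level loss is
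\begin{equation}\label{eq:loss}
\cL_t(\theta)=\frac1N\sum_{\ell=1}^m\sum_{i\in B_\ell}\big(b(x_i^\sT\theta)-\overline y_\ell\,x_i^\sT\theta\big).
\end{equation}
\PB{} takes $\hth_t$ to be a minimizer of $\cL_t$. The variant \PBP{}, from the same paper, minimizes $\cL_1+\dots+\cL_t$. If no minimizer exists, we set $\hth_t=0$. Both start from $\hth_0=0$, so the first round uses random bags.

An algorithm is \emph{consistent} on an instance if, for every $\eps>0$ and every sufficiently large $T$, we have $\Pr(\|\hth_T-\ts\|>\eps)\to0$ as $N\to\infty$. Our question is which bag sizes give consistency on every instance. Throughout, constants $C,c>0$ may depend on the instance, on $k$ and on any stated tolerance, but never on $N$.

\subsection{Overview of our approach and contributions}

Consider a group of samples that share a score. Averaging keeps a fraction $1/k$ of the signal that distinguishes them, and this part of the gradient always pulls toward $\ts$. The remaining part corrects the group's average prediction. In a nonlinear model, the score can be too low on average while the predicted response is too high on average. The correction then pushes away from $\ts$, and it does not weaken as $k$ grows. Comparing the two effects leads to the following results.

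\begin{itemize}
\item {\bf A sharp condition on the variance ratio.} If $b''$ varies by a factor of at most $\kappa$, then \PB{} converges geometrically when $(\sqrt k-1)(\sqrt\kappa-1)<2$ (Theorem~\ref{thm:kappa}). It can fail when the inequality is reversed (Corollary~\ref{cor:sharp}).

\item {\bf The critical bag size of every GLM.} For each GLM and interval $I$, we compute the exact threshold $k^*(I)$ for the existence of spurious fixed points and for the consistency of \PBP{}. It determines the threshold for \PB{} within a factor of $16$ (Theorems~\ref{thm:below} and~\ref{thm:above}). It is finite for every GLM except linear regression.

\item {\bf Failure near rotation-invariant features.} The Gaussian features used in earlier experiments are safe at every bag size because of their symmetry. We show that a vanishing perturbation of symmetric features can keep a logistic classifier almost orthogonal to $\ts$ (Theorem~\ref{thm:fragile}).

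\item {\bf A safe start.} The true model is always locally attracting, so debiasing the first round restores consistency for every GLM and every $k$ (Proposition~\ref{prop:safe}).
\end{itemize}

\subsection{Other related work}

The closest subsequent work is by \citet{agarwal}, who derive bagging objectives for several losses, including in GLMs. Their bounds are also for one round. \citet{chen} form bags from shared feature values, and \citet{losses} compute the bias and variance of the event-level loss for linear models with random bags. For random bags, modified losses remove the bias \citep{easyllp,li,applebaum}. \citet{li} also show that matching bag proportions can fail when the model class is misspecified. Our models are correctly specified, and every fit is a convex problem solved exactly. We know of no earlier convergence theorem or counterexample for \PB{} in a nonlinear GLM.

That averaging over unobserved heterogeneity biases nonlinear regressions is classical \citep{gail}. Here the model itself selects that heterogeneity. The condition $(\sqrt k-1)(\sqrt\kappa-1)<2$ is also known in matrix analysis: it guarantees $AB+BA\succ0$ for positive definite matrices with condition numbers $k$ and $\kappa$ \citep{strang}. Our convergence proofs borrow the arguments behind the inequalities of Kantorovich and \citet{buzano}, the potential function of dual averaging \citep{nesterov}, and the Pythagorean identity for exponential families \citep{csiszar}.

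\section{Warm-up: Bounded variance ratio}\label{sec:warmup}

All proofs for this section are in Appendix~\ref{app:warmup}.

\subsection{The large-sample limit}

The gradient of the population loss with individual responses is
\[
G(\theta)=\E\big[x\,(\mu(x^\sT\theta)-f^*)\big].
\]
This map is injective and vanishes at $\ts$. Suppose that each bag consists of $k$ independent samples sharing the value of a random variable $Z$. Then $\E[x\overline y]=\E[xf^*]-\gamma\,\E\Cov(x,f^*\mid Z)$, so the event-level fit $\theta'$ solves
\begin{equation}\label{eq:round}
G(\theta')=-\gamma\,\E\Cov(x,f^*\mid Z).
\end{equation}
Let $g(\theta)$ denote the right-hand side for $Z=x^\sT\theta$. A small estimation error in $\theta$ can break ties systematically, so we must also allow finer groupings.

\begin{definition}
Let $\cG(\theta)$ be the set of right-hand sides of~\eqref{eq:round} over all $Z$ that determine $x^\sT\theta$. Call $\theta$ a \emph{fixed point} if $G(\theta)\in\cG(\theta)$. An \emph{ideal trajectory} has $\theta_0=0$ and, for some $g_t\in\cG(\theta_{t-1})$,
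\[
G(\theta_t)=g_t\quad\text{for \PB{}},\qquad G(\theta_t)=\frac{g_1+\dots+g_t}{t}\quad\text{for \PBP{}}.
\]
\end{definition}

\begin{prop}\label{prop:limit}
The ideal trajectories of an instance are well defined and lie in one compact set. For either algorithm, every $T$ and every $\eps>0$, the sequence $(\hth_1,\dots,\hth_T)$ is within distance $\eps$ of an ideal trajectory with probability tending to one as $N\to\infty$.
\end{prop}

To prove consistency, it therefore suffices to show that the ideal trajectories converge to $\ts$ at a common rate.

\subsection{Contracting the gradient}

The variance of a response is $\phi\,b''(\eta^*)$. In \citet[Section~3]{priorboost}, the ratio of the largest variance to the smallest enters only through a lower bound on the number of bags. For the iteration, it limits their size. Write $\|v\|_{\Sigma^{-1}}^2=v^\sT\Sigma^{-1}v$.

\begin{thm}\label{thm:kappa}
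Suppose that $\sup_\R b''\le\kappa\inf_\R b''$. For every instance, every $\theta$ and every $g\in\cG(\theta)$,
\[
\|g\|_{\Sigma^{-1}}\le\Big(1-\frac1k\Big)\frac{(\sqrt\kappa+1)^2}{4\sqrt\kappa}\,\|G(\theta)\|_{\Sigma^{-1}}.
\]
If $(\sqrt k-1)(\sqrt\kappa-1)<2$, then the ideal trajectories of \PB{} converge geometrically to $\ts$, and \PB{} is consistent on every instance.
\end{thm}

Linear regression has $\kappa=1$, so every bag size is allowed. For $\kappa=4$ the condition is $k<9$, and we will see that this restriction is real.

\section{Extension to all GLMs}\label{sec:glms}

The variance ratio is infinite for logistic and Poisson regression, so we need a finer quantity. Proofs for this section are in Appendix~\ref{app:glms}.

Let $s=x^\sT\theta$, $\overline\eta=\E[\eta^*\mid Z]$ and $\overline f=\E[f^*\mid Z]$. For $g\in\cG(\theta)$, the next event-level loss has gradient $G(\theta)-g$ at $\theta$. Its component along the current error is
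\begin{equation}\label{eq:balance}
\langle\theta-\ts,\,G(\theta)-g\rangle=\E\Big[\frac1k\Cov(\eta^*,f^*\mid Z)+(s-\overline\eta)(\mu(s)-\overline f)\Big].
\end{equation}
The first term is nonnegative because $\mu$ is increasing. The second can be negative when $\mu$ is not affine, and the following quantity measures by how much.

\begin{definition}[Critical bag size]
For $\alpha<s<\beta$, the relative positions of $s$ on the score scale and on the response scale are
\[
p=\frac{s-\alpha}{\beta-\alpha},\qquad q=\frac{\mu(s)-\mu(\alpha)}{\mu(\beta)-\mu(\alpha)}.
\]
For an interval $I$, define
\begin{equation}\label{eq:kstar}
\nu(I)=\sup_{\alpha<s<\beta\text{ in }I}\Big(\sqrt{p(1-q)}-\sqrt{q(1-p)}\Big)^2,\qquad k^*(I)=\frac1{\nu(I)}\in[1,\infty].
\end{equation}
\end{definition}

\begin{lemma}\label{lem:key}
For every bounded random variable $\xi\in I$ and every $s\in\R$,
\begin{equation}\label{eq:key}
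(s-\E\xi)\,(\mu(s)-\E\mu(\xi))\ge-\nu(I)\Cov(\xi,\mu(\xi)).
\end{equation}
No smaller constant works, even for two-valued $\xi$. Moreover, if the slopes of any two adjacent chords of $\mu$ over $I$ differ by a factor of at most $\kappa$, then
\begin{equation}\label{eq:chords}
\nu(I)\le\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2.
\end{equation}
\end{lemma}

Our two main theorems describe the two sides of $k^*(I)$. They restrict only the true scores to $I$. The iterates are unconstrained.

\begin{thm}[Below the critical size]\label{thm:below}
Let $k<k^*(I)$ and $\rho=(1-1/k)/(1-\nu(I))<1$. The following hold on every instance that lies in $I$, in any dimension.
\begin{enumerate}
\item[(a)] The only fixed point is $\ts$.
\item[(b)] \PBP{} is consistent, and its ideal trajectories satisfy $\|\theta_t-\ts\|^2\le Ct^{-(1-\rho)}$.
\item[(c)] If $k\le k^*(I)/16$, then \PB{} is consistent, and its ideal trajectories satisfy $\|\theta_t-\ts\|^2\le C(1-\frac{3}{16k})^t$.
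\end{enumerate}
\end{thm}

\begin{thm}[Above the critical size]\label{thm:above}
Let $k>k^*(I)$ and $\eps>0$. There is an instance in $I$ with $d=2$ and $\ts=(1,0)$ that has a fixed point within distance $\eps$ of $(1,1)$. On this instance, each of \PB{} and \PBP{} satisfies
\[
\Pr\big(\|\hth_t-(1,1)\|\le\eps\text{ for all }1\le t\le T\big)\ge1-CTe^{-cN}
\]
for all $T$ and $N$, with $C$ and $c$ independent of $T$.
\end{thm}

The second feature in this instance has no effect on the response. Both algorithms give it the same weight as the first, and additional data only makes them less likely to escape.

\begin{coro}\label{cor:sharp}
\emph{(a)} We have $k^*(I)=\infty$ if and only if the GLM is Gaussian linear regression.
\emph{(b)} For every $\kappa>1$ there is a GLM with $1\le b''\le\kappa$ for which \PB{} is inconsistent on some instance whenever $(\sqrt k-1)(\sqrt\kappa-1)>2$.
\end{coro}

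For explicit bounds, taking $s$ to be the midpoint in~\eqref{eq:kstar} gives $\nu\ge\frac12-\sqrt{q(1-q)}$.

\paragraph{Logistic regression.}
Here $\mu(\eta)=1/(1+e^{-\eta})$. The triple $(\alpha,s,\beta)=(-R^2,-R,0)$ has $p\to1$ and $q\to0$ as $R\to\infty$. Hence $k^*(\R)=1$, and every bag size $k\ge2$ can fail. Moderate logits suffice for moderate bag sizes. The triple $(0,R/2,R)$ gives
\[
k^*([-2,2])<87,\qquad k^*([-3,3])<24,\qquad k^*([-5,5])<7.
\]

\paragraph{Poisson regression.}
Here $\mu(\eta)=e^\eta$, and the triple $(-R^2,-R,0)$ again gives $k^*(\R)=1$. If $I$ has length $R$, the midpoint bound gives $\nu(I)\ge\frac12(1-1/\cosh(R/4))$. Thus bags of size $14$ can fail when the Poisson rates span a factor of ten. As $R\to0$, adjacent chord slopes differ by a factor of at most $e^{R/2+O(R^2)}$. Together with~\eqref{eq:chords}, this yields $k^*(I)=(64+o(1))/R^2$.

\section{Comparison with rotation-invariant features}\label{sec:comparison}

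The experiments of \citet{priorboost} use standard Gaussian features. For any rotation-invariant distribution and $u=\theta/\|\theta\|$, we have $\E[x\mid x^\sT\theta]=uu^\sT x$. Therefore
\[
g(\theta)=-\gamma(\mathrm{Id}-uu^\sT)\,\E[xf^*]=\gamma(\mathrm{Id}-uu^\sT)\,G(\theta).
\]
The population round $\theta\mapsto G^{-1}(g(\theta))$ thus multiplies $\|G\|$ by at most $\gamma$, in every GLM and at every bag size.

The instance in Theorem~\ref{thm:above} is far from symmetric, and its errors affect a small subpopulation. One might hope that nearly symmetric features remain safe. The next result shows otherwise.

\begin{thm}\label{thm:fragile}
Consider logistic regression in $\R^2$ with any $\ts\ne0$, and let $P_0$ be uniform on the unit disk. Let $u_0$ be a unit vector whose angle with $\ts$ lies in $(0,\pi/2)$, and let $\eps>0$. There is a polynomial $\omega$ with the following property. For all sufficiently large $k$, the function $1+\omega(x)/\sqrt k$ is a probability density with respect to $P_0$, and with these features \PB{} satisfies
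\[
\Pr\big(\text{the angle between $\hth_t$ and $u_0$ is at most $\eps$ for all }1\le t\le T\big)\ge1-CTe^{-cN},
\]
with $C$ and $c$ independent of $T$.
\end{thm}

If $u_0$ is almost orthogonal to $\ts$, the learned classifier disagrees with the Bayes classifier on almost half of the population.

\section{Algorithm}\label{sec:algorithm}

In both counterexamples, the biased first round places the model in a trap. The label correction of \citet{easyllp} for random bags prevents this. We modify \PB{} as follows.
\begin{enumerate}
\item In round $1$, replace $\overline y_\ell$ in~\eqref{eq:loss} by $k\overline y_\ell-(k-1)\overline y$, where $\overline y$ is the average of all $m$ bag means.
\item Run all later rounds without change.
\end{enumerate}
The corrected first fit is consistent. The content of the next result, proved in Appendix~\ref{app:algorithm}, is that the uncorrected rounds do not drift away from it, even above the critical size.

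\begin{prop}\label{prop:safe}
For every GLM, instance, bag size and $\eps>0$, the modified algorithm satisfies $\max_{1\le t\le T}\|\hth_t-\ts\|\le\eps$ with probability at least $1-CTe^{-cN}$, with $C$ and $c$ independent of $T$.
\end{prop}

\section*{Conclusion}

Outside linear regression, a model that forms its own bags can be held at a wrong answer once the bags exceed a critical size. Formula~\eqref{eq:kstar} gives the exact threshold for spurious fixed points and for \PBP{}, and Theorem~\ref{thm:kappa} gives the exact threshold for \PB{} in terms of the variance ratio. For a general GLM with $k^*/16<k<k^*$, we have excluded spurious fixed points of \PB{} but not cycles. We have also not treated the boundary case $k=k^*$, bags of unequal sizes, or the rounding and regularization used in the logistic experiments of \citet{priorboost}.

\appendix

\section{Missing analysis from Section~\ref{sec:warmup}}\label{app:warmup}

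Call an event \emph{likely} if its probability is at least $1-Ce^{-cN}$. Let $\overline x_\ell$ be the mean feature vector of bag $\ell$. The gradient of one round's loss is $\widehat G(\theta)-\widehat g$, where
\[
\widehat G(\theta)=\frac1N\sum_{i=1}^N x_i\,\mu(x_i^\sT\theta)-\E[xf^*],\qquad
\widehat g=\frac1m\sum_{\ell=1}^m\overline x_\ell\,\overline y_\ell-\E[xf^*].
\]
The function $\widehat G$ does not depend on the bags. By Hoeffding's inequality on a finite net, it is likely to be within any fixed tolerance of $G$, uniformly on any fixed ball.

\subsection{Three lemmas on a single round}

\begin{lemma}[Fitting]\label{lem:fit}
\emph{(a)} The map $G$ is a diffeomorphism onto an open set. Some compact convex set $\cK\subset G(\R^d)$ contains $\cG(\theta)$ for all $\theta$.

\emph{(b)} For every compact $\cC\subset G(\R^d)$ and $\eps>0$, there are $\delta>0$ and a ball with the following property. Suppose that $g\in\cC$, that $\cL$ is convex and differentiable, and that $\|\nabla\cL-(G-g)\|\le\delta$ on the ball. Then $\cL$ has a minimizer, and all its minimizers are within $\eps$ of $G^{-1}(g)$.
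\end{lemma}

\begin{proof}
The Jacobian $\E[b''(x^\sT\theta)xx^\sT]$ is positive definite, so $G$ is an injective local diffeomorphism. Let $I_0$ be a compact interval that contains $\eta^*$ almost surely. Let $\cK$ be the set of vectors $\E[x(h-f^*)]$, where $h$ is a measurable function of $x$ with values in $\mu(I_0)$. This set is convex, and it is compact by weak compactness in $L^2$. Every $g\in\cG(\theta)$ can be written as
\begin{equation}\label{eq:target}
g=\E[x(h-f^*)]\qquad\text{with}\qquad h=\tfrac1kf^*+\gamma\,\E[f^*\mid Z].
\end{equation}
Replacing $h$ by $\E[h\mid x]$ shows that $g\in\cK$. Since $\mu$ is strictly increasing, $b(\eta)-h\eta\ge c|\eta|-C$ for all $h\in\mu(I_0)$ and $\eta\in\R$. Hence $\E[b(x^\sT\theta)-hx^\sT\theta]$ attains its minimum, where $G(\theta)=\E[x(h-f^*)]$. This proves (a).

For (b), let $\theta_g=G^{-1}(g)$. On the sphere $\|\theta-\theta_g\|=\eps$ we have $\langle G(\theta)-g,\theta-\theta_g\rangle\ge c\eps^2$, uniformly over $g\in\cC$. Take a ball containing all these spheres and $\delta<c\eps$. Then $\cL$ has positive outward derivative on the sphere, and convexity gives the claim.
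\end{proof}

Call a compact set $\Theta$ \emph{regular} if the functions $s\mapsto\E[f^*\mid x^\sT\theta=s]$, for $\theta\in\Theta$, have versions of uniformly bounded total variation. Adding the point $0$ preserves regularity.

\begin{lemma}[Bagging]\label{lem:bag}
The graph $\{(\theta,g):g\in\cG(\theta)\}$ is closed. Let $\Theta$ be compact, let $\eps>0$, and sort one round by $\theta\in\Theta$. With constants uniform over $\Theta$:
\begin{enumerate}
\item[(a)] it is likely that $(\theta,\widehat g)$ is within $\eps$ of the graph;
\item[(b)] if $\Theta$ is regular, it is likely that $\|\widehat g-g(\theta)\|\le\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F$ be the distribution function of $s=x^\sT\theta$. Put $U=F(s-)+U'(F(s)-F(s-))$, where $U'$ is an independent uniform tie-breaker. Then $U$ is uniform on $[0,1]$, we have $s=F^{-1}(U)$ almost surely, and the algorithm sorts by $U$. With $U_{(0)}=0$ and $U_{(N+1)}=1$, let
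\[
A_\ell=\big(U_{((\ell-1)k)},\,U_{(\ell k+1)}\big)
\]
be the gap between the two neighbors of bag $\ell$. Let $P_\ell$ be the law of an independent copy of $(x,y,U)$ conditioned on $U\in A_\ell$.

Given the order statistics in the odd bags, the even bags are independent, and bag $\ell$ is distributed as an unordered sample of $k$ independent draws from $P_\ell$. The same holds with the parities exchanged. The conditional mean of $\overline x_\ell\overline y_\ell$ is thus $P_\ell(xf^*)-\gamma\Cov_{P_\ell}(x,f^*)$. These variables are uniformly sub-exponential, because $x$ is bounded and $b$ is finite on $\R$.

Apply Bernstein's inequality to each parity class, first to the bag averages of a bounded function $\varphi(x,U)$ and then to $\overline x_\ell\overline y_\ell$. The sample mean of $\varphi$ also concentrates around $\E\varphi$. For any fixed tolerance, it is therefore likely that
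\begin{equation}\label{eq:approx}
\frac1m\sum_\ell P_\ell\varphi\approx\E\varphi,\qquad
\widehat g\approx-\frac\gamma m\sum_\ell\Cov_{P_\ell}(x,f^*).
\end{equation}
The second relation uses the first with $\varphi=xf^*$. The constants depend on $\varphi$ only through its supremum norm.

Intervals $A_\ell$ of equal parity are disjoint. So the oscillations of a function over $A_1,\dots,A_m$ sum to at most twice its total variation. Applied to $F^{-1}$, this gives
\begin{equation}\label{eq:smallvar}
\frac1m\sum_\ell\Var_{P_\ell}(x^\sT\theta)\le\frac Cm .
\end{equation}

For (a), let $\Pi$ range over probability measures on the space of distributions $P'$ on the support of $P$. These $\Pi$ form a compact set in the weak topology. The barycenter $\overline\Pi$ and the quantities
\[
\Gamma(\Pi)=-\gamma\int\Cov_{P'}(x,f^*)\,d\Pi(P'),\qquad S(\theta,\Pi)=\int\Var_{P'}(x^\sT\theta)\,d\Pi(P')
\]
are continuous. Identifying $Z$ with the conditional law of $x$ given $Z$ shows that
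\[
\cG(\theta)=\{\Gamma(\Pi):\overline\Pi=P,\ S(\theta,\Pi)=0\}.
\]
Hence the graph is closed. By compactness, there are also $\delta>0$ and finitely many continuous functions $\varphi_j$ with the following property: if $\theta\in\Theta$, $S(\theta,\Pi)\le\delta$ and $|\overline\Pi\varphi_j-P\varphi_j|\le\delta$ for all $j$, then $(\theta,\Gamma(\Pi))$ is within $\eps/2$ of the graph. Take $\Pi$ uniform on the $x$-marginals of $P_1,\dots,P_m$, and apply~\eqref{eq:approx} and~\eqref{eq:smallvar}.

For (b), put $\overline f(U)=\E[f^*\mid U]=\E[f^*\mid s]$ and $\varphi=x(f^*-\overline f(U))$. Then
\[
\Cov_{P_\ell}(x,f^*)=P_\ell\varphi+\Cov_{P_\ell}(x,\overline f(U)).
\]
The last term is at most a constant times the oscillation of $\overline f$ on $A_\ell$, so its average is $O(1/m)$. Since $-\gamma\E\varphi=g(\theta)$, the claim follows from~\eqref{eq:approx}.
\end{proof}

\begin{lemma}[Trapping]\label{lem:trap}
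Let $\Theta$ be regular, and let $\cC$ be a compact subset of $G(\operatorname{int}\Theta)$. Suppose that $g(\theta)\in\cC$ for all $\theta\in\Theta\cup\{0\}$. Then \PB{} has $\hth_1,\dots,\hth_T\in\Theta$ with probability at least $1-CTe^{-cN}$, with constants independent of $T$. If $\cC$ is convex, the same holds for \PBP{}.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:fit}(b) with $\eps$ smaller than the distance from $G^{-1}(\cC)$ to the complement of $\Theta$. Given the past and $\hth_{t-1}\in\Theta\cup\{0\}$, Lemma~\ref{lem:bag}(b) makes it likely that $\nabla\cL_t$ is within $\delta$ of $G-g(\hth_{t-1})$ on the ball. For \PB{}, this gives $\hth_t\in\Theta$. For \PBP{}, average these estimates over rounds $1,\dots,t$ and use the convexity of $\cC$. Induction and a union bound finish the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limit}}

By Lemma~\ref{lem:fit}(a), ideal trajectories are well defined and lie in $G^{-1}(\cK)\cup\{0\}$. Let $\Theta$ be the closed $1$-neighborhood of this set, and fix $\delta\in(0,1)$. By induction with Lemmas~\ref{lem:bag}(a) and~\ref{lem:fit}(b), the following is likely for all $t\le T$. There are $\theta'_{t-1}$ within $\delta$ of $\hth_{t-1}$ and $g_t\in\cG(\theta'_{t-1})$ such that $\hth_t$ is within $\delta$ of $G^{-1}(g_t)$, or of $G^{-1}((g_1+\dots+g_t)/t)$ for \PBP{}. In particular, $\hth_t\in\Theta$.

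Such sequences lie in a compact set. Since the graph of $\cG$ is closed, every limit of them as $\delta\to0$ is an ideal trajectory. For small enough $\delta$, each is therefore within $\eps$ of one. \qed

\subsection{Proof of Theorem~\ref{thm:kappa}}

Work in $L^2$, and put $e=x^\sT(\theta-\ts)$ and $r=\mu(x^\sT\theta)-f^*$. Let $H$ be the orthogonal projection onto linear functions of $x$, and let $Q=\mathrm{Id}-\E[\,\cdot\mid Z]$. Since $Z$ determines $x^\sT\theta$, we have $Qr=-Qf^*$, and so
\begin{equation}\label{eq:gQr}
g=\gamma\,\E[x\,Qr].
\end{equation}
Thus $\|g\|_{\Sigma^{-1}}=\gamma\|HQr\|$ and $\|G(\theta)\|_{\Sigma^{-1}}=\|Hr\|$. The reflection $2Q-\mathrm{Id}$ is an isometry, which gives
\[
\|HQr\|=\tfrac12\|Hr+H(2Q-\mathrm{Id})r\|\le\tfrac12\big(\|Hr\|+\|r\|\big).
\]
Let $v=\inf b''$. The mean value theorem gives $(r-ve)(\kappa ve-r)\ge0$ pointwise. Taking expectations and using $\langle e,r\rangle=\langle e,Hr\rangle$,
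\[
\|r\|^2\le(1+\kappa)v\|e\|\,\|Hr\|-\kappa v^2\|e\|^2\le\frac{(1+\kappa)^2}{4\kappa}\|Hr\|^2 .
\]
The stated inequality follows, because $\frac12\big(1+\frac{1+\kappa}{2\sqrt\kappa}\big)=\frac{(\sqrt\kappa+1)^2}{4\sqrt\kappa}$. Its factor is below one exactly when $\frac1k>\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^2$, that is, when $(\sqrt k-1)(\sqrt\kappa-1)<2$. Finally, $v\|e\|^2\le\langle e,Hr\rangle$ gives $\|e\|\le\|G(\theta)\|_{\Sigma^{-1}}/v$, so the parameter error also decays geometrically. \qed

\section{Missing analysis from Section~\ref{sec:glms}}\label{app:glms}

\subsection{Proof of Lemma~\ref{lem:key}}

Every bounded law is a mixture of laws with the same mean and at most two atoms. This is the decomposition used in the Skorokhod embedding \citep[Chapter~14]{kallenberg}. Once $\E\xi$ is fixed, both sides of~\eqref{eq:key} are affine in the law. The inequality is clear for constant $\xi$. So let $\xi$ take the values $\alpha<\beta$, with $\Pr(\xi=\beta)=\pi\in(0,1)$.

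If $s\notin(\alpha,\beta)$, the left-hand side of~\eqref{eq:key} is nonnegative. Otherwise, with $o=\pi/(1-\pi)$,
\[
-\frac{(s-\E\xi)(\mu(s)-\E\mu(\xi))}{\Cov(\xi,\mu(\xi))}
=\frac{(\pi-p)(q-\pi)}{\pi(1-\pi)}
=p(1-q)+q(1-p)-o(1-p)(1-q)-\frac{pq}{o}.
\]
The maximum over $o>0$ is $(a_1-a_2)^2$, where $a_1=\sqrt{p(1-q)}$ and $a_2=\sqrt{q(1-p)}$. This proves~\eqref{eq:key} and its sharpness.

By Cauchy--Schwarz, $a_1+a_2\le1$. The ratio $a_1^2/a_2^2$ is the slope of the chord over $[s,\beta]$ divided by the slope of the chord over $[\alpha,s]$. So $|a_1-a_2|\le|a_1-a_2|/(a_1+a_2)$ gives~\eqref{eq:chords}. For later use, we also record that
\begin{equation}\label{eq:pq}
|p-q|=|a_1^2-a_2^2|\le\sqrt{\nu(I)}.
\end{equation}
\qed

\subsection{Proof of Theorem~\ref{thm:below}}

Write $\nu=\nu(I)$. By Proposition~\ref{prop:limit}, it suffices to analyze fixed points and ideal trajectories.

\paragraph{Part (a).}
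Let $g\in\cG(\theta)$. Since $s=x^\sT\theta$ is constant given $Z$,
\begin{align*}
\langle\theta-\ts,g\rangle&=\gamma\,\E\Cov(\eta^*,f^*\mid Z),\\
\langle\theta-\ts,G(\theta)\rangle&=\E\big[\Cov(\eta^*,f^*\mid Z)+(s-\overline\eta)(\mu(s)-\overline f)\big]\ge(1-\nu)\,\E\Cov(\eta^*,f^*\mid Z).
\end{align*}
The two identities prove~\eqref{eq:balance}, and the inequality is Lemma~\ref{lem:key} applied conditionally. Hence
\begin{equation}\label{eq:radial}
\langle\theta-\ts,g\rangle\le\rho\,\langle\theta-\ts,G(\theta)\rangle .
\end{equation}
The inner product on the right is positive for $\theta\ne\ts$, so $g=G(\theta)$ forces $\theta=\ts$.

\paragraph{Part (b).}
Let $b^*$ be the convex conjugate of $b$, and put $\kl(h,\eta)=b^*(h)+b(\eta)-h\eta\ge0$. This function is convex in $h$, and $\kl(\mu(s),\eta)=\int_s^\eta(\mu(z)-\mu(s))\,dz$. Define
\[
D(\theta)=\E\,\kl(\mu(x^\sT\theta),\eta^*).
\]
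The integral formula shows that $D(\theta)\le\langle\theta-\ts,G(\theta)\rangle$. It also shows that $D(\theta)$ is within constant factors of $\|\theta-\ts\|^2$ on compact sets. Differentiating gives $\nabla D(\theta)=\nabla G(\theta)(\theta-\ts)$. Thus the smooth function $D\circ G^{-1}$ has gradient $\theta-\ts$ at the point $G(\theta)$.

An ideal trajectory of \PBP{} satisfies $G(\theta_{t+1})=G(\theta_t)+(g_{t+1}-G(\theta_t))/(t+1)$. By~\eqref{eq:gQr}, $\|g_{t+1}-G(\theta_t)\|\le C\|\theta_t-\ts\|$. Apply Taylor's theorem to $D\circ G^{-1}$ on the compact convex set $\cK$, and use~\eqref{eq:radial}. For $t\ge1$, this gives
\[
D(\theta_{t+1})\le\Big(1-\frac{1-\rho}{t+1}+\frac{C}{(t+1)^2}\Big)D(\theta_t).
\]
Multiplying these factors yields $D(\theta_t)\le Ct^{-(1-\rho)}$.

\paragraph{Part (c).}
Let $\theta'=G^{-1}(g)$ and $\eta'=x^\sT\theta'$, and take $h$ from~\eqref{eq:target}, so that $\E[x(\mu(\eta')-h)]=0$. The last term in the identity
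\[
\kl(h,\eta^*)=\kl(h,\eta')+\kl(\mu(\eta'),\eta^*)+(\mu(\eta')-h)(\eta^*-\eta')
\]
therefore has mean zero. By convexity and $\kl(f^*,\eta^*)=0$, we obtain $D(\theta')\le\E\kl(h,\eta^*)\le\gamma\,\E\kl(\overline f,\eta^*)$.

Let $J=\E[b(\eta^*)\mid Z]-b(\overline\eta)$. Every function $h'$ of $Z$ satisfies $\E[\kl(h',\eta^*)\mid Z]=J+\kl(h',\overline\eta)$. Therefore
\begin{equation}\label{eq:DJ}
D(\theta)\ge\E J,\qquad D(\theta')\le\gamma\,\E\big[J+\kl(\overline f,\overline\eta)\big].
\end{equation}

It remains to compare $\kl(\overline f,\overline\eta)$ with $J$. Integrating~\eqref{eq:pq} over $p$ shows that, for distinct $\alpha,\beta\in I$ in either order,
\[
\tfrac12-\sqrt\nu\le\frac{\kl(\mu(\alpha),\beta)}{(\beta-\alpha)(\mu(\beta)-\mu(\alpha))}\le\tfrac12+\sqrt\nu .
\]
Put $V=\Cov(\eta^*,f^*\mid Z)$ and $W=(\mu^{-1}(\overline f)-\overline\eta)(\overline f-\mu(\overline\eta))$. Then
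\[
J=\E[\kl(\mu(\overline\eta),\eta^*)\mid Z]\ge(\tfrac12-\sqrt\nu)V,\qquad \kl(\overline f,\overline\eta)\le(\tfrac12+\sqrt\nu)W.
\]
Let $s'$ be the midpoint of $\overline\eta$ and $\mu^{-1}(\overline f)$. By~\eqref{eq:pq} and~\eqref{eq:key},
\[
\tfrac12(\tfrac12-\sqrt\nu)W\le(s'-\overline\eta)(\overline f-\mu(s'))\le\nu V .
\]
Since $\nu\le\frac1{16k}\le\frac1{32}$, these bounds combine to give
\[
\kl(\overline f,\overline\eta)\le\frac{4\nu(1+2\sqrt\nu)}{(1-2\sqrt\nu)^2}\,J\le13\nu J.
\]
Substituting into~\eqref{eq:DJ},
\begin{equation}\label{eq:contract}
D(\theta')\le\gamma(1+13\nu)D(\theta)\le\Big(1-\frac3{16k}\Big)D(\theta).
\end{equation}
This proves (c). The argument for~\eqref{eq:contract} needs only that, given $Z$, the variable $\eta^*$ lies in an interval with $\nu\le1/(16k)$. That interval may depend on $Z$. \qed

\subsection{Proof of Theorem~\ref{thm:above}}

The instance has three groups. In a \emph{mixed group}, the wrong model gives the same scores to samples with two different true scores. A \emph{tuning atom} places the fixed point where the update is flat, which makes it attracting. A heavy \emph{anchor atom} pins the first coefficient and steers the first round into the trap.

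\paragraph{The instance.}
Since $1/k<\nu(I)$, the proof of Lemma~\ref{lem:key} provides $\alpha<s<\beta$ in $I$ and $\xi\in\{\alpha,\beta\}$ with $(s-\E\xi)(\mu(s)-f_0)<-V_0/k$, where $f_0=\E\mu(\xi)$ and $V_0=\Cov(\xi,\mu(\xi))$. In particular, $s\ne\E\xi$. Adding $V_0$ to both sides gives
\begin{equation}\label{eq:bad}
\E\big[(s-\xi)(\mu(s)-\mu(\xi))\big]<\gamma V_0 .
\end{equation}
By perturbing $\pi=\Pr(\xi=\beta)$, we may assume that $f_0\ne\mu(0)$. Put $K=(\beta-\alpha)(\mu(\beta)-\mu(\alpha))$, so that $V_0=K\pi(1-\pi)$.

Let $z=s+\tau W$, where $W$ is independent of $\xi$ and has density $\chi(w)=(1-|w|)_+$. The features are
\[
x=(\xi,\,z-\xi)\ \text{ with weight }1,\qquad x=(a,1)\ \text{ with weight }\lambda,\qquad x=(a,0)\ \text{ with weight }\Lambda .
\]
We will choose $\tau>0$, $a\in(\alpha,\beta)\setminus\{0\}$, $\lambda>0$ and $\Lambda>0$, in this order. Then $\Sigma$ is invertible, and with $\ts=(1,0)$ the true scores lie in $\{\alpha,a,\beta\}\subset I$. We leave the weights unnormalized, which multiplies $G$ and $g$ by the same constant.

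\paragraph{The update.}
Let $\theta_1,\theta_2>0$ be the coordinates of $\theta$, and put $v=\theta_2/\theta_1$. The mixed group has a continuous score distribution, and the two atoms have the same value of $f^*$. So only the mixed group contributes to $g(\theta)$. There the score is a multiple of $S=z+(1/v-1)\xi$, and $x_2=S-\xi/v$. Hence
\[
g(\theta)=\gamma\big(-V(v),\,\psi(v)\big),\qquad\text{where}\quad V(v)=\E\Cov(\xi,\mu(\xi)\mid S),\quad\psi(v)=\frac{V(v)}v .
\]
With $\sigma=(1/v-1)(\beta-\alpha)/\tau$,
\[
V(v)=K\,\E\Var(\mathbf 1_{\xi=\beta}\mid S)=K\int_{-1}^1\frac{\pi(1-\pi)\,\chi(w)\chi(w+\sigma)}{\pi\chi(w)+(1-\pi)\chi(w+\sigma)}\,dw .
\]
The integrand is $1$-Lipschitz in $\sigma$, and at each $\sigma$ it is differentiable for all but finitely many $w$. By dominated convergence, $V$ is differentiable. Moreover, $0\le V\le V(1)=V_0$, and $V(v)=0$ when $|\sigma|\ge2$. For small $\tau$, the function $\psi$ therefore has a maximizer $v_0\in(0,\infty)$. It satisfies $\psi'(v_0)=0$, and as $\tau\to0$ we have $v_0\to1$ and $\psi(v_0)\to V_0$.

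\paragraph{Choosing $\tau$, $a$ and $\lambda$.}
Define $a$ by
\begin{equation}\label{eq:aim}
(s-\E\xi)(\mu(a)-f_0)=\psi(v_0)-V_0 .
\end{equation}
For small $\tau$, the solution exists and is close to $\mu^{-1}(f_0)$, so it lies in $(\alpha,\beta)\setminus\{0\}$. The second coordinate of $G$ is
\[
G_2(\theta)=\E\big[(z-\xi)\big(\mu(\theta_1\xi+\theta_2(z-\xi))-\mu(\xi)\big)\big]+\lambda\big(\mu(\theta_1a+\theta_2)-\mu(a)\big),
\]
which does not involve $\Lambda$. At $\theta=(1,v_0)$, the first term tends to the left-hand side of~\eqref{eq:bad} as $\tau\to0$, and the coefficient of $\lambda$ is positive. For small $\tau$, we can thus choose $\lambda>0$ so that
\[
G_2(1,v_0)=\gamma\psi(v_0)=:g_0 .
\]
Fix such $\tau$, $a$ and $\lambda$, with $|v_0-1|\le\eps/2$.

\paragraph{The trap.}
Let $2c_0>0$ be the derivative of $G_2$ in $\theta_2$ at $(1,v_0)$. Since $\psi'(v_0)=0$, every sufficiently small $\zeta>0$ satisfies
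\[
G_2(1,v_0+\zeta)>g_0+c_0\zeta,\qquad G_2(1,v_0-\zeta)<g_0-c_0\zeta,\qquad \sup_{|v-v_0|\le2\zeta}|\gamma\psi(v)-g_0|\le c_0\zeta .
\]
Fix such a $\zeta<\min(\eps,v_0,1)/4$. For $\zeta'\in(0,\zeta]$, let
\[
\Theta=[1-\zeta',1+\zeta']\times[v_0-\zeta,v_0+\zeta],\qquad \cC=[-K,K]\times[g_0-c_0\zeta,\,g_0+c_0\zeta].
\]
Choose $\zeta'$ so small that $|\theta_2/\theta_1-v_0|\le2\zeta$ on $\Theta$, and that the two strict inequalities hold along the whole top and bottom edges of $\Theta$. Then $g(\Theta)\subset\cC$ for every $\Lambda$.

The first coordinate $G_1(\theta)$ is $\Lambda a(\mu(\theta_1a)-\mu(a))$ plus a term that does not involve $\Lambda$. The factor $a(\mu(\theta_1a)-\mu(a))$ has the sign of $\theta_1-1$. For large $\Lambda$, we therefore have $G_1>K$ on the right edge of $\Theta$ and $G_1<-K$ on the left edge.

The Poincar\'e--Miranda theorem \citep{kulpa} states that a continuous map from a rectangle to $\R^2$ has a zero if its $j$th coordinate takes opposite signs on the two edges normal to the $j$th axis, for $j=1,2$. Applied to $G-g'$ for each $g'\in\cC$, it gives $\cC\subset G(\operatorname{int}\Theta)$.

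\paragraph{The first round.}
Let $f_1$ be the mean of $f^*$ over the whole population. Then $g(0)=-\gamma\int x(f^*-f_1)$, integrated against the weights. In the first coordinate we may replace $x_1$ by $x_1-a$, which vanishes on both atoms. That coordinate is thus at most $K$ in absolute value. As $\Lambda\to\infty$ we have $f_1\to\mu(a)$, so the second coordinate tends to
\[
-\gamma\,\E\big[(z-\xi)(\mu(\xi)-\mu(a))\big]=\gamma\big(V_0+(s-\E\xi)(\mu(a)-f_0)\big)=g_0 ,
\]
by~\eqref{eq:aim}. Hence $g(0)\in\cC$ for large $\Lambda$.

For $\theta\in\Theta$, the conditional mean of $f^*$ given the score is bounded. Apart from its values at the two atoms, it is a ratio of affine functions on each of a bounded number of intervals, and so is monotone on each. Thus $\Theta$ is regular. All of $\Theta$ is within $\eps$ of $(1,1)$, and Lemma~\ref{lem:trap} gives the probability bound. Finally, $G^{-1}\circ g$ maps $\Theta$ continuously into itself, so Brouwer's theorem gives a fixed point. \qed

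\subsection{Proof of Corollary~\ref{cor:sharp}}

We have $\nu(I)=0$ exactly when $p=q$ for all triples, that is, when $\mu$ is affine on $I$. By analyticity, this means that $b$ is quadratic, which characterizes the Gaussian family. This proves (a).

For (b), let $y$ have density proportional to $\exp(\eta y-\Phi(y))$, where $\Phi(y)=y^2/2$ for $y\le0$ and $\Phi(y)=y^2/(2\kappa)$ for $y\ge0$. Integration by parts gives $\E\Phi'(y)=\eta$ and $\Cov(y,\Phi'(y))=1$. All slopes of $\Phi'$ lie in $[1/\kappa,1]$, so $b''=\Var(y)\in[1,\kappa]$ and $|\Phi'(\mu(\eta))-\eta|\le\sqrt\kappa$. Thus $\mu(\eta)=\eta+O(1)$ for $\eta\le0$, and $\mu(\eta)=\kappa\eta+O(1)$ for $\eta\ge0$.

As $R\to\infty$, the triple $(-\sqrt\kappa R,0,R)$ has $p\to\sqrt\kappa/(1+\sqrt\kappa)$ and $q\to1/(1+\sqrt\kappa)$. Together with~\eqref{eq:chords}, this gives $k^*(\R)=(\sqrt\kappa+1)^2/(\sqrt\kappa-1)^2$. Now apply Theorem~\ref{thm:above}. \qed

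\section{Missing analysis from Section~\ref{sec:comparison}}

\subsection{Proof of Theorem~\ref{thm:fragile}}

Put $\delta=k^{-1/2}$, and write $\E_\delta$ for expectation under $(1+\delta\omega)P_0$. Let $\widetilde\mu=\mu-\frac12$, which is odd. Let $\widetilde f=\widetilde\mu(\eta^*)$ and $M_\delta(\theta)=\E_\delta[x\,\widetilde\mu(x^\sT\theta)]$.

For a unit vector $u$, let $u^\perp$ be its counterclockwise rotation by a right angle. Put $s=x^\sT u$, $w=x^\sT u^\perp$ and $\overline f_\delta(s)=\E_\delta[\widetilde f\mid s]$. If $\theta$ has direction $u$, its successor $\theta'=G^{-1}(g(\theta))$ solves
\begin{equation}\label{eq:disk}
M_\delta(\theta')=\delta^2\,\E_\delta[x\widetilde f]+(1-\delta^2)\,\E_\delta[x\overline f_\delta(s)].
\end{equation}

Choose a closed arc of unit vectors, running counterclockwise from $u_-$ to $u_+$, with $u_0$ in its interior. Make its length an irrational multiple of $\pi$ that is smaller than $\eps$. Make it so short that all its points form an angle in $(0,\pi/2)$ with $\ts$. The error terms below are uniform over this arc.

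\paragraph{The unperturbed update.}
Write $\eta^*=As+Bw$, where $A>0$ and $B\ne0$. Under $P_0$, the variable $w$ is symmetric given $s$. The identity
\[
\widetilde\mu(As+Bw)+\widetilde\mu(As-Bw)=\frac{\sinh(As)}{\cosh(As)+\cosh(Bw)}
\]
shows that $\overline f_0$ is odd and that $0<\overline f_0(s)<\widetilde\mu(As)$ for $0<s<1$. At $\delta=0$, the solution of~\eqref{eq:disk} is therefore $\lambda u$, where $\lambda=\lambda(u)\in(0,A)$ solves $\E_0[s\widetilde\mu(\lambda s)]=\E_0[s\overline f_0(s)]$. Define
\[
h_u(x)=w\,\big(\overline f_0(s)-\widetilde\mu(\lambda s)\big).
\]
This function is continuous in $(u,x)$ and even in $x$, and it changes sign under the reflection $w\mapsto-w$. It is not identically zero, since $\overline f_0(s)\to\widetilde\mu(A)>\widetilde\mu(\lambda)$ as $s\to1$.

\paragraph{Choosing the perturbation.}
Suppose that $h_{u_-}$ and $h_{u_+}$ were proportional. Then $h_{u_-}$ would be invariant under the product of the two reflections, which is an irrational rotation. By continuity it would be rotation invariant, and hence zero, a contradiction.

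Both functions have mean zero, so the even functions $1,h_{u_-},h_{u_+}$ are linearly independent. So are the odd functions $x_1,x_2,\widetilde f$. Polynomials are dense in $L^2(P_0)$, so some polynomial $\omega$ has any prescribed inner products with these six functions. We require
\[
\E_0[\omega]=0,\quad \E_0[\omega h_{u_-}]=1,\quad \E_0[\omega h_{u_+}]=-1,\quad \E_0[\omega\widetilde f]=1,\quad \E_0[\omega x]=u_0-\E_0[x\widetilde f].
\]
This polynomial does not depend on $k$, and $1+\delta\omega$ is a positive density for small $\delta$.

\paragraph{The arc is invariant.}
We have $\overline f_\delta=\overline f_0+O(\delta)$. On bounded sets, $M_\delta=M_0+O(\delta)$ and the Jacobian of $M_0$ is uniformly positive definite. As in Lemma~\ref{lem:fit}(b), it follows that $\theta'=\lambda'u+\tau u^\perp$ with $\lambda'=\lambda+O(\delta)$ and $\tau=O(\delta)$.

Take the inner product of~\eqref{eq:disk} with $u^\perp$. Since $\E_0[w\varphi(s)]=0$ for every bounded function $\varphi$, we get
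\[
\tau\,\E_0[w^2\mu'(\lambda s)]+\delta\,\E_0[\omega w\widetilde\mu(\lambda s)]=\delta\,\E_0[\omega w\overline f_0(s)]+O(\delta^2).
\]
That is,
\[
\tau=\delta\,\frac{\E_0[\omega h_u]}{\E_0[w^2\mu'(\lambda s)]}+O(\delta^2).
\]
Each round thus turns the direction by $O(\delta)$. For small $\delta$, the turn is counterclockwise on a fixed neighborhood of $u_-$ and clockwise on a fixed neighborhood of $u_+$. So the arc is mapped into its interior.

\paragraph{The first round lands in the arc.}
Since $\E_0[x]=0$ and $\E_0[\widetilde f]=0$, the successor $\theta'$ of $0$ satisfies
\[
M_\delta(\theta')=\delta^2\E_\delta[x\widetilde f]+(1-\delta^2)\,\E_\delta[x]\,\E_\delta[\widetilde f]=\delta^2u_0+O(\delta^3).
\]
We have $M_\delta(0)=0$ and $\nabla M_\delta(0)=\frac14\E_\delta[xx^\sT]=\frac1{16}\mathrm{Id}+O(\delta)$. The inverse function theorem gives $\theta'=16\delta^2u_0+O(\delta^3)$, whose direction is interior to the arc for small $\delta$.

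Now fix a sufficiently large $k$, and consider the cone of nonzero vectors with direction in the arc. On this cone, $g(\theta)$ is a continuous function of the direction alone. The successors of $0$ and of all points in the cone therefore form a compact subset of its interior. Let $\cC$ be the image of this subset under $G$, and let $\Theta$ be a compact neighborhood of the subset inside the cone.

Integrating over chords of the disk expresses $\overline f_\delta$ as a smooth function of $(u,s,\sqrt{1-s^2})$. Hence $\Theta$ is regular, and Lemma~\ref{lem:trap} completes the proof. \qed

\section{Missing analysis from Section~\ref{sec:algorithm}}\label{app:algorithm}

\subsection{Proof of Proposition~\ref{prop:safe}}

Given a variable $Z$ that determines $s=x^\sT\theta$, the true score lies within $C\|\theta-\ts\|$ of $s$. The function $\log b''$ is uniformly continuous on compact sets. By~\eqref{eq:chords}, this interval has $\nu\le1/(16k)$ once $\theta$ is close enough to $\ts$. So~\eqref{eq:contract} holds on a ball around $\ts$, whose radius we take to be at most $\eps$.

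The formula for $\nabla D$ shows that $D$ increases along rays from $\ts$. Hence $\{D\le2\delta\}$ lies in this ball for some $\delta>0$. Suppose that $D(\hth_{t-1})\le\delta$. By Lemmas~\ref{lem:bag}(a) and~\ref{lem:fit}(b), it is likely that $\hth_t$ is within any fixed tolerance of $G^{-1}(g)$, for some $g\in\cG(\theta)$ with $D(\theta)\le(1+\frac1{16k})\delta$. By~\eqref{eq:contract}, $D(G^{-1}(g))\le(1-\frac1{8k})\delta$. It is therefore likely that $D(\hth_t)\le\delta$.

In the first round, the corrected labels replace $\widehat g$ by $k\widehat g+(k-1)(\E[xf^*]-\overline x\,\overline y)$, where $\overline x$ is the mean of all $N$ feature vectors. By Lemma~\ref{lem:bag}(b) and Bernstein's inequality, this is likely to be within any fixed tolerance of
\[
k\,g(0)+(k-1)\Cov(x,f^*)=0=G(\ts).
\]
The corrected loss is still convex, so Lemma~\ref{lem:fit}(b) makes it likely that $D(\hth_1)\le\delta$. A union bound over the rounds finishes the proof. \qed

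\end{document}
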